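# Which Edge Weights Can Replace Mutual Information in the Chow–Liu Algorithm?

Claude

*Autonomous unpublished manuscript*

## Abstract

Daskalakis and Pan proved that the Chow–Liu algorithm learns every $n$-variable tree-structured Ising model to total variation distance $\epsilon$ from an optimal $O(n\ln n/\epsilon^2)$ samples. They also proved that absolute correlation can replace mutual information as the edge weight when all variables are unbiased. We ask which weights work when nothing is assumed about the model, and we answer the question for smooth $f$-informations.

With Rényi information of order $\alpha$, the sample complexity at constant accuracy is
$$\widetilde\Theta\big(n^{\max\{1/\alpha,\ \alpha,\ 2\alpha-2\}}\big).$$
In particular, Pearson correlation and Hellinger information each need $\widetilde\Theta(n^2)$ samples. Under a doubling condition on $f''$, we characterize the $f$-informations that learn tree Ising models from $\widetilde O(n)$ samples. On alphabets of size at least three, we show that an $f$-information is sample-optimal if and only if $tf''(t)$ is bounded above and away from zero.

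## 1 Introduction

A tree-structured distribution can be fitted to data by scoring each pair of variables with a measure of dependence and taking a maximum spanning tree. Chow and Liu [9] used mutual information. With exact marginals the choice hardly matters, since every measure that obeys the data processing inequality makes the true tree a maximum spanning tree. Several other weights have therefore been proposed [8, 12, 18].

Daskalakis and Pan [10] showed that mutual information is sample-optimal for tree Ising models, even though the true tree may be impossible to identify. They showed the same for absolute correlation on symmetric models, and presented this as evidence that their method accommodates other measures of similarity. On symmetric pairs, however, absolute correlation is an increasing function of mutual information. The following question is therefore left open.

> **Weight Problem.** For which measures of dependence does the maximum spanning tree learn an arbitrary tree-structured model from an optimal, or nearly optimal, number of samples? How many samples do the other measures need?

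We study this question for $f$-informations. A *generator* is a continuous function $f$ on $[0,\infty)$ with $f(1)=f'(1)=0$ whose second derivative is continuous and positive on $(0,\infty)$. It defines
$$I_f(X;Y)=\sum_{x,y}P(x)P(y)\,f(r_{xy}),\qquad r_{xy}=\frac{P(x,y)}{P(x)P(y)},$$
where the sum runs over cells with positive marginals. We call $r_{xy}$ the *ratio* of the cell, and we call
$$\omega(t)=tf''(t)$$
the *curvature* of $f$. Mutual information $I$ has $\omega\equiv1$. The generator is *regular* if $\omega(s)/\omega(t)$ is bounded over $1/2\le s/t\le2$.

Let $f_\alpha$ be the generator with $\omega(t)=t^{\alpha-1}$, for $\alpha>0$. Then $I_{f_\alpha}$ orders pairs as Rényi information of order $\alpha$ does. For binary variables, $2I_{f_2}$ is the squared Pearson correlation. The Hellinger information $I_{H^2}$ of [10] is $I_{f_{1/2}}/4$.

> **Algorithm 1 (Chow–Liu with generator $f$).**
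> 1. Form the empirical distribution $\widehat P$ of $m$ independent samples from $P$.
> 2. Give each pair $(i,j)$ the weight $\widehat I_f(i;j)$, its $f$-information under $\widehat P$.
> 3. Find a maximum weight spanning tree $\widehat T$.
> 4. Return the $\widehat T$-structured distribution $Q$ that agrees with $\widehat P$ on each edge of $\widehat T$.

Let $m_f^{(d)}(n,\epsilon)$ be the least $m_0$ such that, for all $m\ge m_0$ and all tree-structured $P$ on $n$ variables with $d$ symbols, $d_{\rm TV}(P,Q)\le\epsilon$ with probability at least $2/3$. Write $m_f=m_f^{(2)}$ for Ising models. All our results hold for every tie-breaking rule.

**Theorem 1.1 (Main Theorem).** *Let $\alpha>0$ and $\beta=\max\{1/\alpha,\alpha,2\alpha-2\}$. There is $\epsilon_\alpha>0$ such that, for each fixed $\epsilon\le\epsilon_\alpha$,*
$$\Omega(n^\beta)\le m_{f_\alpha}(n,\epsilon)\le\widetilde O(n^\beta).$$
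*If $\alpha>1$, then $m_{f_\alpha}(n,\epsilon)=\widetilde\Theta(n^\beta/\epsilon^2)$ uniformly for $1/n\le\epsilon\le\epsilon_\alpha$.*

So Shannon's order is the only one with nearly linear sample complexity. The next theorem identifies all regular generators with this property.

**Theorem 1.2.** *There is an absolute constant $\epsilon_0>0$ such that the following are equivalent for every regular generator $f$.*

1. *$m_f(n,\epsilon)=\widetilde O(n/\epsilon^2)$.*
2. *$m_f(n,\epsilon_0)=\widetilde O(n)$.*
3. *For some $B$ and all large $t$, we have $\omega(1/t)\le\ln^Bt$ and $\ln^{-B}t\le\omega(t)\le\ln^Bt$.*

On larger alphabets we get an answer with no logarithmic slack. Put $\kappa=\sup\omega/\inf\omega\in[1,\infty]$.

**Theorem 1.3.** *Let $f$ be any generator and fix $\epsilon\le1/300$. For each $d\ge3$, we have $m_f^{(d)}(n,\epsilon)=O(n\ln n)$ if and only if $\kappa<\infty$. For each $d\ge4$, with an absolute constant $c>0$,*
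$$c\kappa\le\liminf_{n\to\infty}\frac{\epsilon^2m_f^{(d)}(n,\epsilon)}{n\ln n}\le\limsup_{n\to\infty}\frac{\epsilon^2m_f^{(d)}(n,\epsilon)}{n\ln n}\le64\kappa .$$

For Ising models at constant accuracy, some familiar weights compare as follows.

| Edge weight | $\omega(t)$, up to scale | Samples |
|---|---|---|
| Mutual information | $1$ | $\Theta(n\ln n)$ [5, 10] |
| Squared or absolute Pearson correlation | $t$ | $\widetilde\Theta(n^2)$ |
| Hellinger information | $t^{-1/2}$ | $\widetilde\Theta(n^2)$ |
| Rényi information of order 3 | $t^2$ | $\widetilde\Theta(n^4)$ |
| Jensen–Shannon information | $1/(1+t)$ | $\Omega(n^{6/5})$ |

**The Role of Curvature.** When a wrong edge beats a true one, sampling noise has outweighed a real loss of information. An $f$-information multiplies each of these by the curvature at the ratios where it occurs. A large alphabet lets the noise and the loss sit at any two ratios, which gives Theorem 1.3. A $2\times2$ table is more constrained. Our main technical step shows that, up to a logarithm, the loss is always visible near the *largest* ratio of the table. This leads to the exact exponents in Theorem 1.1.

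**Paper Roadmap.** Section 2 collects the tools. Section 3 proves Theorem 1.3, whose upper bound is the simplest instance of our method. Section 4 proves Theorems 1.1 and 1.2. Both sections begin with an outline.

**Comparison to Earlier Work.** The assumption-free analyses of Chow–Liu in [3, 10] use mutual information, apart from the symmetric case of [10]. The later learners of [4] use the logarithmic loss. Correlation weights have been analyzed for zero-field and Gaussian trees [5, 6, 16], where they order pairs as mutual information does. We know of no earlier total variation guarantee for another $f$-information on general tree Ising models. Nor do we know of a lower bound for one beyond the $\Omega(n\ln n/\epsilon^2)$ that applies to every algorithm [5, Appendix D].

Comparing two competing edges through their four endpoints is an idea of [3, 10], and matching the edges of the two trees is used in [3]. Comparing divergences through their generators is standard [15]. Lemma 2.4 is the classical likelihood-ratio argument [2, 17], and we claim no novelty for it. Dunning [13] observed that the $\chi^2$ statistic overrates rare coincidences, and two of our hard models exploit this effect. In goodness-of-fit testing, an analogous advantage of Shannon's order over higher orders is proved in [14].

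## 2 Preliminaries

### 2.1 Notation

The unknown model $P$ has tree $T$. Subscripts denote marginals, and hats denote empirical quantities. As in [10], a tree Ising model is any tree-structured distribution on binary variables. We use the symbols $0$ and $1$.

We write $H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$, and recall that $H^2\le d_{\rm TV}\le\sqrt2H$ and $2H^2\le KL$. The letters $c,C$ denote positive constants that depend only on $f$ and may change between occurrences. "With high probability" means with probability $1-o(1)$ as $n\to\infty$.

Edges of weight zero carry product distributions, so adding constant variables does not affect the error of Algorithm 1. For lower bounds it therefore suffices to build models with *at most* $n$ variables.

### 2.2 Generators and Curvature

The Bregman divergence of $f$ is
$$D_f(a,b)=f(a)-f(b)-f'(b)(a-b)=\int_{\min(a,b)}^{\max(a,b)}|t-a|\,\frac{\omega(t)}t\,dt,\tag{1}$$
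with $D_f(0,0)=0$. For $\omega\equiv1$ we write $D(a,b)=a\ln(a/b)-a+b$, which is at least $(\sqrt a-\sqrt b)^2$. The *averaged curvature* is
$$\bar\omega(t)=\frac1t\int_0^t\omega(u)\,du=\frac{D_f(0,t)}t<\infty.$$

**Lemma 2.1.** *Let $f$ be regular.*

*(a) We have $\omega\le C\bar\omega$, and $\bar\omega(s)\le C\bar\omega(t)$ for $1/2\le s/t\le2$. If $0\le a\le b$ and $b>0$, then $D_f(a,b)\le C\bar\omega(b)D(a,b)$.*

*(b) For $t\ge3/2$, we have $f(t)\ge ct$, $f(t)\ge ct\omega(t)$ and $f(2t)\le Cf(t)$. A pair with a cell of mass $q$ and ratio at least $t$ has $I_f\ge cq\,\omega(t)$.*

*(c) We have $-f'(t)\ge c\omega(t)$ for $t\le1/2$, and $f(t)\le C(t-1)^2$ for $t\le3$. So a binary pair whose ratios are at most $3$ has $I_f\le C\,\mathrm{corr}^2$.*

*Proof.* (a) The first two claims follow from $\bar\omega(t)=\int_0^1\omega(tu)\,du$. For $a\ge b/2$, the third follows from (1) and regularity. For $a<b/2$, use $D_f(a,b)\le b\bar\omega(b)$ and $D(a,b)\ge D(b/2,b)=cb$.

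(b) Convexity makes $f(t)/t$ increasing on $[1,\infty)$, so $f(t)\ge ct$. Restricting the integral (1) for $f(t)=D_f(t,1)$ to $[2t/3,t]$ gives $f(t)\ge ct\omega(t)$. Next,
$$f'(2t)\le f'(2t/3)+C\omega(t)\le3f(t)/t+C\omega(t),$$
so $f(2t)\le2tf'(2t)\le Cf(t)$. Finally, $f\ge0$, and a cell of mass $q$ and ratio $r\ge t$ contributes $qf(r)/r\ge qf(t)/t$.

(c) We have $-f'(t)\ge\int_t^{2t}\omega(u)u^{-1}du$. The quadratic bound follows from Taylor's theorem at $1$ and continuity elsewhere. For binary variables, $\sum_{x,y}P(x)P(y)(r_{xy}-1)^2=\mathrm{corr}^2$. ∎

If $X$ is binary with mean $p\in(0,1)$, put $F_p(u)=pf(u/p)+(1-p)f\big(\frac{1-u}{1-p}\big)$. Then
$$I_f(X;Y)=\sum_yP(y)F_p\big(P(X=1\mid y)\big),\qquad uF_p''(u)=\omega\Big(\frac up\Big)+\frac u{1-u}\,\omega\Big(\frac{1-u}{1-p}\Big).\tag{2}$$

We also use the logarithmic Sobolev inequality of [11, Theorem A.1]. For a finite probability measure $\mu$ with smallest atom $\mu_*$ and a function $u\ge0$,
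$$\mathbb E_\mu D(u,\mathbb E_\mu u)\le\big(2+\ln(1/\mu_*)\big)\operatorname{Var}_\mu\sqrt u.\tag{3}$$
The constant proved there, $\ln(1/\mu_*-1)/(1-2\mu_*)$, is at most the one displayed.

### 2.3 From Local Mistakes to Global Error

Fix a failure probability $\gamma$ and set
$$\eta=\frac{2\big(d^4+4\ln(3n/\gamma)\big)}m.$$

**Definition 2.2.** The sample is *consistent* if $KL(\widehat P_S\|P_S)\le\eta$ for every set $S$ of at most four nodes.

A *reversal* is a quadruple $(h,i,j,k)$ lying in this order on a path of $T$, such that $(i,j)$ is an edge of $T$ and $\widehat I_f(h;k)\ge\widehat I_f(i;j)$. We allow $h=i$ and $j=k$. The *cost* of the reversal is $\widehat I(i;j)-\widehat I(h;k)$, measured in Shannon information.

The following is the weighted exchange lemma of Buchbinder, Feldman and Garg [7, Lemma 2.4], stated for spanning trees.

**Lemma 2.3.** *Let $\widehat T$ be a maximum spanning tree for nonnegative weights $w$, and let $T$ be any spanning tree. There is a bijection $\sigma:\widehat T\to T$ such that, for every $e$, the edge $\sigma(e)$ lies on the path in $T$ between the ends of $e$, and $w(e)\ge w(\sigma(e))$.*

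**Lemma 2.4.** *With probability at least $1-2\gamma/3$, the sample is consistent and there are $n-1$ reversals, with distinct pairs $\{h,k\}$, such that*
$$H^2(P,Q)\le3n\eta+(\text{the sum of their costs}).$$

*Proof.* Agrawal [1, Theorem I.3] shows that the empirical distribution $\widehat p$ of $m$ samples from a law $p$ on $K$ points satisfies $\mathbb E\exp\big(\frac m2KL(\widehat p\|p)\big)\le2^{K-1}$. Markov's inequality and a union bound over at most $n^4$ sets give consistency with probability at least $1-\gamma/3$.

For a spanning tree $S$, let $P^S$ and $\widehat P^S$ be the $S$-structured distributions with the edge marginals of $P$ and $\widehat P$. Let $\widehat I(S)$ be the sum of the empirical mutual informations on the edges of $S$, and let $\widehat{\mathbb E}$ denote a sample average.

The tree factorization shows that $\widehat{\mathbb E}\ln\widehat P^S-\widehat I(S)$ does not depend on $S$. It also gives $\widehat{\mathbb E}\ln(\widehat P^S/P^S)=KL(\widehat P^S\|P^S)$, which lies in $[0,n\eta]$ by consistency and the chain rule. Since $P^T=P$,
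$$\widehat{\mathbb E}\ln(P/P^S)\le\widehat I(T)-\widehat I(S)+n\eta.$$

For fixed $S$, the variable $\exp\big(-\frac m2\widehat{\mathbb E}\ln(P/P^S)\big)$ has mean $(1-H^2(P,P^S))^m$. There are at most $n^n$ trees. So with probability at least $1-\gamma/3$, every $S$ satisfies
$$2H^2(P,P^S)\le\widehat{\mathbb E}\ln(P/P^S)+\tfrac2m\ln(3n^n/\gamma)\le\widehat{\mathbb E}\ln(P/P^S)+n\eta.$$
Taking $S=\widehat T$ gives
$$H^2(P,Q)\le2H^2(P,P^{\widehat T})+KL(Q\|P^{\widehat T})\le\widehat I(T)-\widehat I(\widehat T)+3n\eta.$$
Lemma 2.3 writes $\widehat I(T)-\widehat I(\widehat T)$ as the required sum of costs. ∎

### 2.4 The Error Caused by a False Separation

**Lemma 2.5.** *Let $Y$ be a node and let $U,V$ be disjoint sets of other nodes. Suppose $Y$ and $X_V$ are independent given $X_U$ under $Q$, while $X_U$ and $X_V$ are independent given $Y$ under $P$. Fix distinct values $y_1,y_2$ of $Y$ and a set $E$ of values of $X_U$. Put $\tau=d_{\rm TV}(P_{V|y_1},P_{V|y_2})$. Then*
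$$\sum_{x:\ y\in\{y_1,y_2\},\ x_U\in E}|P(x)-Q(x)|\ \ge\ \frac\tau2\sum_{u\in E}\min\{P(y_1,u),P(y_2,u)\}.$$

*Proof.* Marginalizing onto $(Y,X_U,X_V)$ can only decrease the left side. For each $u$ there is $\lambda\in[0,1]$ with $(1-\lambda)Q(y_1,u,v)=\lambda Q(y_2,u,v)$ for all $v$. The terms belonging to $u$ therefore sum to at least
$$\sum_v\big|aP(v\mid y_1)-bP(v\mid y_2)\big|,\qquad a=(1-\lambda)P(y_1,u),\quad b=\lambda P(y_2,u).$$
If $a\ge b$, the positive parts alone sum to at least $a\tau$. By symmetry the sum is always at least $\max(a,b)\tau$. Finally, $\max(\lambda,1-\lambda)\ge1/2$. ∎

## 3 The Case of Larger Alphabets

### 3.1 Outline of the Proof

Both weights in a reversal arise by discarding information from the pair $\big((X_h,X_i),(X_j,X_k)\big)$. Passing to $(X_i,X_j)$ discards only sampling noise. Passing to $(X_h,X_k)$ discards no more than that, as measured by $f$. Converting both amounts to Shannon information loses a factor of at most $\kappa$.

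For the lower bound, we give a hub many imperfect copies. Each copy merges two symbols of the hub, which loses real information at a ratio of low curvature. It also splits a third symbol at random, which creates spurious information at a ratio of high curvature. Most leaves of the hub then prefer a copy.

### 3.2 The Detailed Proof

#### 3.2.1 A Lemma on Four Variables

Fix a reversal. Let $\mathbb E$ denote expectation under $\nu=\widehat P_{hi}\otimes\widehat P_{jk}$. On the support of $\nu$, define
$$r=\frac{\widehat P_{hijk}}\nu,\qquad r^{ij}=\frac{\widehat P_{ij}}{\widehat P_i\widehat P_j},\qquad r^{hk}=\frac{\widehat P_{hk}}{\widehat P_h\widehat P_k}.$$

**Lemma 3.1.** *For a consistent sample:*

*(a) $\mathbb ED(r,r^{ij})\le\eta$.*

*(b) The cost of the reversal is at most $\mathbb ED(r,r^{hk})$.*

*(c) $\mathbb ED_g(r,r^{hk})\le\mathbb ED_g(r,r^{ij})$ for every generator $g$ that agrees with $f$ at all values of $r^{ij}$ and $r^{hk}$.*

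*Proof.* We have $\nu r^{ij}=\widehat P_{ij}\widehat P_{h|i}\widehat P_{k|j}$, the maximum likelihood Markov chain in the order $h,i,j,k$. Since $P_{hijk}$ is also such a chain,
$$\mathbb ED(r,r^{ij})=KL(\widehat P_{hijk}\|\nu r^{ij})\le KL(\widehat P_{hijk}\|P_{hijk})\le\eta.$$
Next, $r^{ij}=\mathbb E[r\mid X_i,X_j]$, so the linear term of the Bregman divergence has mean zero. Hence $\mathbb ED_g(r,r^{ij})=\mathbb Eg(r)-\widehat I_g(i;j)$ for every generator $g$, and likewise for $(h,k)$. Subtracting these identities gives (b) and (c). ∎

#### 3.2.2 Bounding the Distance between $P$ and $Q$

Suppose $\kappa<\infty$. By (1), $(\inf\omega)D\le D_f\le(\sup\omega)D$. Lemma 3.1 with $g=f$ then shows that every reversal costs at most $\kappa\eta$. By Lemma 2.4, $d_{\rm TV}(P,Q)^2\le2(\kappa+3)n\eta\le8\kappa n\eta$. Thus, on every alphabet,
$$m\ge\frac{16\kappa\,n\big(d^4+4\ln(3n/\gamma)\big)}{\epsilon^2}\tag{4}$$
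samples give error at most $\epsilon$ with probability at least $1-\gamma$.

#### 3.2.3 A Matching Hard Model

**Proposition 3.2.** *Fix $s,t,K>0$ with $\omega(t)>K\omega(s)$, and fix $\theta\in(0,1]$. Let $m=\lfloor Kn\ln n/(13\theta^2)\rfloor$. There are models on four symbols for which $d_{\rm TV}(P,Q)>\theta/300$ with high probability. Three symbols suffice if $(s-1)(t-1)<0$.*

*Proof.* *Step 1: The model.* Choose $u>0$ and probabilities $\pi_s,\pi_t>0$ and $\pi_u\ge0$, summing to one, with $\pi_ss+\pi_tt+\pi_uu=1$. This is possible by taking $\pi_s,\pi_t$ small. If $(s-1)(t-1)<0$, we can instead take $\pi_u=0$, which removes the symbol $4$ below.

There are $G=\lfloor1/\pi_s\rfloor$ independent groups. Each is a star with a hub $Y$, $N=\lfloor n/(3G)\rfloor$ binary *leaves* $X$, and $N$ *copies* $Z$. With a constant $p$ chosen below and $\delta=\theta\sqrt{ps/N}$, their laws are:

| $y$ | $1$ | $2$ | $3$ | $4$ |
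|---|---|---|---|---|
| $P(Y=y)$ | $\pi_s/2$ | $\pi_s/2$ | $\pi_t$ | $\pi_u$ |
| $P(X=1\mid y)$ | $ps-\delta$ | $ps+\delta$ | $pt$ | $pu$ |
| $Z$ given $y$ | $1$ | $1$ | uniform on $\{2,3\}$ | $4$ |

Each leaf has mean $p$. The variable $W=\max(Y,2)$ is a function of $Y$, and also of each copy.

Fix $a$ with $\omega(s)<a<\omega(t)/K$. By (2), $I_f(X;W)=O(p)$, and we can choose $p$ so small that $ps,pt,pu\le1/2$ and
$$psF_p''(ps)<a,\qquad ptF_p''(pt)>Ka,\qquad I_f(X;W)<I_f(W;W).$$

*Step 2: Most leaves are not adjacent to their hub.* Suppose we merge two symbols with masses $w_1,w_2$, on which $X$ has conditional means $\mu_1,\mu_2$. By (2) and Taylor's theorem, the information decreases by
$$\tfrac12F''(\zeta)\,\frac{w_1w_2}{w_1+w_2}\,(\mu_1-\mu_2)^2\tag{5}$$
for some $\zeta$ between $\mu_1$ and $\mu_2$. Here $F$ is taken at the mean of $X$.

Fix a leaf $X$. Since $m\delta^2\to\infty$, its empirical means on $Y=1$ and $Y=2$ differ by $(2+o(1))\delta$ with high probability. Then (5) gives
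$$\widehat I_f(X;Y)-\widehat I_f(X;W)\le\frac{a\pi_s\theta^2}{2N}\le\Big(\frac32+o(1)\Big)\frac{a\theta^2}n.\tag{6}$$

Now condition on the sample values of $X$ and $Y$. Let $m_x$ count the samples with $Y=3$ and $X=x$. Both counts are $\Theta(m)$ with high probability. A copy sends $b_x\sim\mathrm{Bin}(m_x,1/2)$ of these samples to the symbol $2$. By the moderate deviation estimate for the binomial distribution, the event
$$b_1\ge\tfrac12\big(m_1+\sqrt{m_1\ln n}\big),\qquad b_0\le\tfrac12m_0$$
has probability $n^{-1/2+o(1)}$. The copies are conditionally independent, so with high probability some copy $Z$ satisfies it. With high probability, every copy also has $b_x=(1/2+o(1))m_x$.

Put $m_+=m_0+m_1$ and $b=b_0+b_1$. For the symbols $2,3$ of this copy,
$$\frac{w_1w_2}{w_1+w_2}(\mu_1-\mu_2)^2=\frac{(b_1m_0-b_0m_1)^2}{m\,m_+b(m_+-b)}\ge\frac{m_1m_0^2}{m_+^3}\cdot\frac{\ln n}m.$$
The fraction $m_1m_0^2/m_+^3$ tends to $pt(1-pt)^2\ge pt/4$. So (5) gives
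$$\widehat I_f(X;Z)-\widehat I_f(X;W)\ge\frac{Ka\ln n}{8m}\ge\frac{13}8\cdot\frac{a\theta^2}n.$$
Together with (6), this shows $\widehat I_f(X;Z)>\widehat I_f(X;Y)$. Our choice of $p$ also gives $\widehat I_f(Y;Z)\ge\widehat I_f(W;W)>\widehat I_f(X;Y)$ with high probability.

Thus $(X,Y)$ is the strictly lightest edge of a triangle and is not in $\widehat T$. By Markov's inequality, with high probability at least half the leaves of every group are not adjacent to their hub.

*Step 3: The error.* In each group, let $V$ consist of $\lceil N/2\rceil$ such leaves. Let $U$ consist of all nodes other than $V$ and the hub. Apply Lemma 2.5 with $\{y_1,y_2\}=\{1,2\}$, taking $E$ to be the event that no other hub lies in $\{1,2\}$. This event has probability $(1-\pi_s)^{G-1}\ge1/e$.

By the central limit theorem, the total variation distance between the laws of $N/2+O(1)$ leaves under $Y=1$ and under $Y=2$ tends to
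$$2\Phi\big(\theta/\sqrt{2(1-ps)}\big)-1\in(\theta/2,\ 0.7),$$
where $\Phi$ is the standard normal distribution function. This applies both to $V$ and to the remaining leaves of the group. The copies have the same law under $Y=1$ and $Y=2$.

The sums in Lemma 2.5 for different groups run over disjoint sets. Since $G\pi_s\ge1/2$,
$$2d_{\rm TV}(P,Q)\ge G\cdot\frac\theta4\cdot\frac{\pi_s}{2e}\cdot0.3>\frac\theta{150}.\qquad∎$$

*Proof of Theorem 1.3.* The upper bounds follow from (4). For $d\ge4$, apply Proposition 3.2 with $\theta=300\epsilon$ and any $K<\kappa$. If $\kappa=\infty$, then $\omega(t)/\omega(s)$ is unbounded even over $s,t$ on opposite sides of $1$. This settles $d=3$. ∎

## 4 The Ising Case

Throughout this section the alphabet is $\{0,1\}$, the generator is regular, and $m\ge2$.

### 4.1 Outline of the Proof

**The upper bound.** Empirical ratios range from $1/m$ to $m$, and comparing the extreme curvatures over this range gives the wrong exponents. We make two improvements.

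First, Lemma 3.1(c) lets us flatten the curvature above the largest ratio of the two competing pairs. The noise bound then depends on pairs rather than quadruples. Second, a $2\times2$ table has only one direction of dependence. We can therefore detect the loss using only ratios within a factor of four of the largest.

**The three exponents.** Each term of $\beta$ has its own hard model.

- For $\alpha>1$, a single coincidence between rare events gives a heavy edge. Using $\Theta(n)$ such edges to displace weak true edges gives $n^\alpha$.
- For $\alpha>2$, the heaviest coincidence among $\Theta(n^2)$ pairs does more harm by displacing one important edge. This gives $n^{2\alpha-2}$.
- For $\alpha<1$, emptying a cell that holds one sample raises a weight by about $m^{-\alpha}$. A noisy copy of the true neighbor can do this while losing only about $1/n$. This gives $n^{1/\alpha}$.

### 4.2 The Detailed Proof

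#### 4.2.1 The Cost of a Binary Reversal

**Lemma 4.1.** *Consider a reversal in a consistent sample. Let $R$ be the largest value of $r^{ij}$ and $\rho$ its smallest nonzero value. Let $M$ be the largest value taken by $r^{ij}$ or $r^{hk}$. Then the cost is at most $C\Lambda\eta\ln m$, where*
$$\Lambda=\frac{\sup_{\rho\le t\le M}\bar\omega(t)}{\omega(R)}.$$

*Proof.* If $X_i$ or $X_j$ is constant in the sample, the cost is nonpositive, so assume otherwise. Note that $R\ge1$, and that $\Lambda\ge c$ by Lemma 2.1(a). All expectations and variances are under $\nu$.

*Step 1: Bounding the noise.* Let $g$ be the generator with curvature $\omega(\min(t,M))$. It agrees with $f$ on $[0,M]$. For $b\in[\rho,R]$ and every $a\ge0$,
$$D_g(a,b)\le C\Lambda\omega(R)D(a,b).$$
This follows from Lemma 2.1(a) if $a\le b$, and from (1) and $\omega\le C\bar\omega$ if $a>b$. Where $r^{ij}=0$ we also have $r=0$. So Lemma 3.1 gives
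$$\mathbb ED_g(r,r^{hk})\le\mathbb ED_g(r,r^{ij})\le C\Lambda\omega(R)\eta.\tag{7}$$

*Step 2: Restricting to the top ratios.* Let $\phi(t)$ be the point of $[R/4,R]$ nearest to $t$. Restricting the integral (1) to this interval gives
$$D_g(a,b)\ge c\,\frac{\omega(R)}R\big(\phi(a)-\phi(b)\big)^2.$$
Apply this to both terms of (7) and use the triangle inequality in $L^2(\nu)$. We obtain
$$\mathbb E\big(\phi(r^{ij})-\phi(r^{hk})\big)^2\le CR\Lambda\eta.\tag{8}$$

*Step 3: The top ratios control the whole table.* Write $r_{xy}$ for the four values of $r^{ij}$. We claim that
$$\sum_x\widehat P_i(x)\big(\sqrt{r_{x1}}-\sqrt{r_{x0}}\big)^2\le\frac8R\sum_x\widehat P_i(x)\big(\phi(r_{x1})-\phi(r_{x0})\big)^2.\tag{9}$$
Each row has $\widehat P_j$-average one, so its two entries $u\ge v$ satisfy $u\ge1\ge v$.

If $R\le2$, then $\phi(u)-\phi(v)\ge u-\max(v,1/2)\ge(u-v)/2$. Also $(\sqrt u-\sqrt v)^2\le(u-v)^2$. This proves (9) row by row.

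If $R>2$, label the symbols so that $r_{11}=R$. Each column has $\widehat P_i$-average one, so $\widehat P_i(x)|r_{x1}-r_{x0}|$ is the same for both rows. Since $(\sqrt u-\sqrt v)^2\le u-v$, the left side of (9) is at most $2\widehat P_i(1)R$. Since $\phi(r_{10})\le R/2$, row $1$ alone contributes at least that much to the right side. This proves (9).

*Step 4: Returning to Shannon information.* Under $\nu$, the pair $(X_h,X_i)$ is independent of $(X_j,X_k)$. So every function $\psi$ satisfies
$$\mathbb E\operatorname{Var}\big(\psi(X_i,X_j)\mid X_h,X_i,X_k\big)=\mathbb E\operatorname{Var}(X_j\mid X_k)\cdot\sum_x\widehat P_i(x)\big(\psi(x,1)-\psi(x,0)\big)^2.$$
Use this identity with (9). Then use (8), noting that $\phi(r^{hk})$ is a function of $(X_h,X_k)$. This gives
$$\mathbb E\operatorname{Var}\big(\sqrt{r^{ij}}\mid X_h,X_i,X_k\big)\le\frac8R\,\mathbb E\operatorname{Var}\big(\phi(r^{ij})\mid X_h,X_i,X_k\big)\le C\Lambda\eta.$$
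By symmetry, the same bound holds when we condition on $X_h,X_j,X_k$.

Given $(X_h,X_k)$, the variables $X_i$ and $X_j$ are independent. The Efron–Stein inequality therefore gives $\mathbb E\operatorname{Var}(\sqrt{r^{ij}}\mid X_h,X_k)\le C\Lambda\eta$. Lemma 3.1(a) gives $\mathbb E(\sqrt r-\sqrt{r^{ij}})^2\le\eta$. Hence
$$\mathbb E\operatorname{Var}(\sqrt r\mid X_h,X_k)\le C\Lambda\eta.$$
Every atom of $\nu$ has mass at least $m^{-2}$. Applying (3) conditionally on $(X_h,X_k)$ yields $\mathbb ED(r,r^{hk})\le C\Lambda\eta\ln m$. Lemma 3.1(b) completes the proof. ∎

#### 4.2.2 Bounding the Distance between $P$ and $Q$

**Proposition 4.2.** *Put $L=\ln(3n/\gamma)$. Each of the following holds with probability at least $1-\gamma$.*

*(a) If $f$ satisfies condition 3 of Theorem 1.2, then $H^2(P,Q)\le CnL(\ln m)^{2B+1}/m$.*

*(b) If $f=f_\alpha$ with $\alpha<1$, then $H^2(P,Q)\le CnL(\ln m)/m^\alpha$.*

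*(c) If $f=f_\alpha$ with $\alpha>1$, then $H^2(P,Q)\le Cn^\beta\gamma^{1-\alpha}L^{2\alpha-1}(\ln m)/m$.*

*Proof.* We work on the event of Lemma 2.4, and note that $1\le m\eta\le CL$.

(a) The condition and continuity give $\omega(t)\le C(1+|\ln t|)^B$ for all $t$. Integrating gives the same bound for $\bar\omega$. Nonzero empirical ratios lie in $[1/m,m]$, and $R\ge1$. Hence $\Lambda\le C\ln^{2B}m$ for every reversal.

(b) We claim that $\rho\ge R/m$. Label the symbols so that $r_{11}=R$. Then $\widehat P_i(1),\widehat P_j(1)\le1/R$. So each nonempty cell in row $1$ or column $1$ has ratio at least $R/m$. The remaining cell has ratio at least $1\ge R/m$. Since $\bar\omega(t)=t^{\alpha-1}/\alpha$, the claim gives $\Lambda\le m^{1-\alpha}/\alpha$.

(c) Here $\Lambda=(M/R)^{\alpha-1}/\alpha$. For each pair of nodes, define
$$\xi_{hk}=\max_{x,y}\frac{\widehat P_{hk}(x,y)}{P_{hk}(x,y)},$$
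over cells of positive probability. Then $\xi_{hk}\ge1$, and its expectation over the sample is at most $4$. We show that every reversal costs at most
$$C\eta\ln m\cdot\big(L^2\xi_{hk}\big)^{\alpha-1}.\tag{10}$$

By consistency, the square roots of the true and empirical masses of any cell or one-variable event differ by at most $\sqrt\eta$. Let $R^*$ be the largest *true* ratio of $(i,j)$, and let $q$ be the true mass of a cell attaining it.

*Case 1: $q\le25\eta$.* This cell has ratio at least one, so $|\mathrm{Cov}_P(X_i,X_j)|\le q$. Thus
$$H^2(P_{ij},P_i\otimes P_j)\le d_{\rm TV}(P_{ij},P_i\otimes P_j)\le2q.$$
Consistency and the triangle inequality give $H^2(\widehat P_{ij},\widehat P_i\otimes\widehat P_j)\le C\eta$. By (3), $\widehat I(i;j)\le C\eta\ln m$, which implies (10).

*Case 2: $q>25\eta$.* The square roots of the cell's mass and of its two marginals are estimated within a factor $1\pm1/5$. So $R\ge(4/5)^2(5/6)^4R^*\ge R^*/4$.

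By the Markov property, each true ratio of $(h,k)$ is an average of true ratios of $(i,j)$, and so is at most $R^*$. A marginal probability $p$ whose empirical value $\widehat p$ is at least $1/m$ satisfies $p\le(\sqrt{\widehat p}+\sqrt\eta)^2\le4m\eta\,\widehat p$. Therefore $r^{hk}\le(4m\eta)^2\xi_{hk}R^*$. It follows that $M/R\le CL^2\xi_{hk}$, and Lemma 4.1 gives (10).

By Markov's inequality, the sum of $\xi_{hk}$ over *all* pairs is at most $6n^2/\gamma$ with probability at least $1-\gamma/3$. The reversals of Lemma 2.4 use $n-1$ distinct pairs. Summing over these,
$$\sum\xi_{hk}^{\alpha-1}\le\begin{cases}n(6n/\gamma)^{\alpha-1}&\text{if }1<\alpha\le2,\text{ by concavity},\\ (6n^2/\gamma)^{\alpha-1}&\text{if }\alpha\ge2,\text{ by superadditivity}.\end{cases}$$
Both bounds are $Cn^\beta\gamma^{1-\alpha}$. ∎

#### 4.2.3 Three Hard Models

In the next three propositions, $n$ is sufficiently large in terms of $f$. The routine concentration statements follow from Chernoff bounds and a union bound.

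**Proposition 4.3 (Many coincidences).** *There is an absolute constant $c_0>0$ with the following property. Let $\theta\in(0,1]$, $\omega(n)\ge C\ln n$, and $n\ln^2n\le m\le cn\omega(n)/\theta^2$. Then some tree Ising model has $d_{\rm TV}(P,Q)\ge c_0\theta$ with probability at least $3/4$.*

*Proof.* Put $N=\lfloor(n-1)/2\rfloor$ and $q=20/N$. A uniform hub $Y$ has $N$ leaves, each with $P(X=1\mid Y=y)=(1+\theta y)q$. There are also $N$ *decoys*. Each is Bernoulli with mean $1/m$ and independent of everything else.

With high probability, every leaf has empirical mean in $[q/2,3q]$, and its empirical means given $Y=0$ and $Y=1$ differ by at most $\theta q+C\sqrt{q\ln n/m}$. Also the hub is nearly balanced, so its ratios are at most $3$. By Lemma 2.1(c), each hub–leaf edge has weight at most $C(\theta^2/n+\ln n/m)$.

Call a leaf and a decoy a *heavy pair* if both equal $1$ in some sample and the decoy equals $1$ in at most $20$ samples. Their $(1,1)$ cell has mass at least $1/m$ and ratio at least $1/(60q)=N/1200$. By Lemma 2.1(b), their weight is at least a constant times $\omega(n)/m$. Under our hypotheses this exceeds every hub–leaf weight.

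Call a leaf *good* if it and another leaf form heavy pairs with a common decoy. Fix a leaf, and consider the first sample in which it and some decoy equal $1$. The leaf is good unless one of the following occurs.

- There is no such sample. This has probability at most $(1-qN/(2m))^m\le e^{-10}$.
- No other leaf equals $1$ in that sample. This has probability at most $(1-q)^{N-1}\le e^{-10}$.
- The first decoy equal to $1$ in that sample has at least $20$ further ones. Conditioning on the sample and the decoy being first does not raise the decoy's mean in any other sample. So Markov's inequality bounds this probability by $1/20$.

Each leaf is thus good with probability at least $0.94$. By Markov's inequality, at least half the leaves are good with probability at least $0.88$.

Two leaves joined by a path of heavy pairs are joined in $\widehat T$ by edges heavier than any hub–leaf edge. They cannot both be adjacent to $Y$. Hence at least half of the good leaves are not adjacent to $Y$.

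Let $V$ consist of $\lceil N/4\rceil$ such leaves, and let $U$ contain all nodes other than $V$ and $Y$. Apply Lemma 2.5 with $E$ unrestricted. The event that all of $V$ is zero shows
$$\tau\ge(1-q)^{|V|}-(1-q-\theta q)^{|V|}\ge5\theta(1-2q)^N.$$
The sum of minima in the lemma is at least $\frac12(1-2q)^N$. Since $(1-2q)^N\to e^{-40}$, the proposition follows. ∎

**Proposition 4.4 (One coincidence).** *Let $f=f_\alpha$ with $\alpha>2$. Let $1/n\le\theta\le c$ and $n^\alpha\le m\le cn^{2\alpha-2}/\theta^2$. Then some tree Ising model has $d_{\rm TV}(P,Q)\ge\theta/16$ with probability at least $3/4$.*

*Proof.* Put $J=\lceil1/(\alpha-2)\rceil$ and $b=\lfloor(n/8)^{1/J}\rfloor$. Begin with an edge between uniform bits $Y,Y'$ of correlation $\theta$. Attach the following structure to each of them. In it, a child is always $0$ when its parent is $0$.

- First comes a path, on which each child keeps a $1$ with probability $1/2$. It ends at a node whose mean $s$ lies between $3(J+1)/\sqrt m$ and $6(J+1)/\sqrt m$.
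- That node is the root of a complete $b$-ary tree of depth $J$, in which each child keeps a $1$ with probability $1/b$.

The paths have length $O(\ln n)$, so at most $n$ nodes are used. The leaves have mean $p=s/b^J=\Theta(1/(n\sqrt m))$. Since $mp\ge cn^{\alpha/2-1}$, with high probability all means are estimated within a factor $1+o(1)$.

Consider an edge other than $(Y,Y')$, with parent mean $u$ and child mean $u'$. Its $(1,1)$ cell has ratio $(1+o(1))/u$. By Lemma 2.1(b), its weight is at least $cu'u^{1-\alpha}$. On the paths this is $cu^{2-\alpha}/2$. In the $b$-ary trees it is $cu^{2-\alpha}/b$, where $u\le1/n$ and $b\le n^{\alpha-2}$. So all these weights are bounded below by a positive constant.

Given that a root equals $1$, the number of its leaves equal to $1$ has mean $1$ and second moment at most $J+1$. It is therefore positive with probability at least $1/(J+1)$. Both roots equal $1$ with probability at least $s^2$. So each sample has a leaf equal to $1$ on both sides with probability at least $9/m$, and some sample does with probability at least $1-e^{-9}$.

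Two such leaves share a cell of mass at least $1/m$ and ratio at least $1/(2mp^2)\ge cn^2$. Their weight is at least a constant times $n^{2\alpha-2}/m$. The weight of $(Y,Y')$ is at most $C(\theta^2+\ln n/m)$ with high probability, by Lemma 2.1(c). Under our hypotheses, $(Y,Y')$ is the strictly lightest edge of a cycle, so it is not in $\widehat T$.

Let $W$ be an interior node of the path from $Y$ to $Y'$ in $\widehat T$. By symmetry, assume $W$ descends from $Y$. Then $P(Y=y,W=0)\ge1/4$ for both $y$. Lemma 2.5 with $U=\{W\}$, $V=\{Y'\}$ and $\tau=\theta$ gives $2d_{\rm TV}(P,Q)\ge\theta/8$. ∎

**Proposition 4.5 (Emptied cells).** *There is $R_0=R_0(f)\ge4$ with the following property. Let $R$ be an integer with $R_0\le R\le n^{1/5}$, and suppose*
$$n\ln^2n\le m\le\frac{cn\Gamma}{\bar\omega(R)},\qquad\text{where }\ \Gamma=f'(R/2)-f'(2R^2/m).$$
*Then some tree Ising model has $d_{\rm TV}(P,Q)\ge1/1000$ with high probability.*

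*Proof.* Take $R$ independent groups. Each is a star with a hub $Y$ of mean $1/R$, with $N=\lfloor n/(3R)\rfloor$ leaves $X$, and with $N$ copies $Z$. Set
$$P(X=1\mid Y=1)=\tfrac1R,\qquad P(X=1\mid Y=0)=\tfrac1m,$$
$$P(Z=1\mid Y=1)=1,\qquad P(Z=1\mid Y=0)=\tfrac1N.$$
The hub and its copies form the *core* of the group.

*Step 1: The shape of $\widehat T$.* With high probability, every event on at most two nodes with probability at least $R^{-4}/2$ is estimated within a factor $1+o(1)$. By Lemma 2.1(c), a pair with means $x,y\le1/2$ and $(1,1)$-mass $q\ge xy$ has weight
$$xy\,f\big(q/(xy)\big)+O(q^2/x+q^2/y),$$
where the second term is nonnegative. Within a group we always have $q/(xy)=(1+o(1))R$. Lemma 2.1(b) then gives the following, with $x,y,q$ listed up to factors $1+o(1)$.

| Pair | $x$ | $y$ | $q$ | Weight |
|---|---|---|---|---|
| core, core | $R^{-1}$ | $R^{-1}$ | $R^{-1}$ | $\Theta(f(R)/R^2)$ |
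| leaf, core | $R^{-2}$ | $R^{-1}$ | $R^{-2}$ | $\Theta(f(R)/R^3)$ |
| leaf, leaf | $R^{-2}$ | $R^{-2}$ | $R^{-3}$ | $\Theta(f(R)/R^4)$ |

A pair from different groups has all ratios $1+o(1)$, so its weight is at most $C\widehat I$. The pair is independent under $P$, so $\widehat I$ is at most the $KL$ divergence from its empirical law to its true law. By consistency with $\gamma=1/n$, its weight is $O(\ln n/m)=o(f(R)/R^3)$.

For $R_0$ large, Kruskal's algorithm therefore spans each core first. It then joins each leaf to the core node of its group with the largest weight. Finally it adds $R-1$ edges between groups.

*Step 2: Which core node a leaf chooses.* A sample is *exceptional* for a leaf $X$ if $X=1$ and its hub is $0$. Suppose $X$ has exactly one exceptional sample, and exactly one copy $Z$ in its group equals $1$ there. We show that $X$ is joined to $Z$.

Let $x$ be the empirical mean of $X$. For a core node $W$, put $v=\widehat P(W=1)$ and $z=\widehat P(X=1,W=0)$. Then $z=0$ for $W=Z$, and $z=1/m$ for every other core node. With high probability, the values of $v$ within each core differ by at most $2/N$.

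By (2), the weight of $(X,W)$ is
$$w(v,z)=vF_x(\mu_1)+(1-v)F_x(\mu_0),\qquad\mu_1=\frac{x-z}v,\quad\mu_0=\frac z{1-v}.$$
For $v=(1+o(1))/R$ and $0<z\le1/m$, we have $\mu_1=(1+o(1))/R$, $\mu_1/x=(1+o(1))R$ and $\mu_0/x\le2R^2/m$. Differentiating and using (2),
$$-\partial_zw=\int_{\mu_0}^{\mu_1}F_x''(u)\,du\ge\Gamma,$$
$$|\partial_vw|=\int_{\mu_0}^{\mu_1}uF_x''(u)\,du\le\mu_1\bar\omega(\mu_1/x)+C\mu_1^2\le\frac{C\bar\omega(R)}R.$$
The last step uses $\bar\omega(R)\ge\bar\omega(1)/R$. So $Z$ beats every other core node by at least $\Gamma/m-C\bar\omega(R)/n$, which is positive by hypothesis.

*Step 3: Many distinct copies are chosen.* Condition on the sample values of the hubs. With high probability, each hub is $0$ in at least $m/2$ samples. In each group, examine the first $\lfloor N/2\rfloor$ leaves in turn. A leaf *succeeds* if all of the following hold. Each probability below is conditional on the past and on the preceding items.

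- It has exactly one exceptional sample. This has probability at least $\frac12e^{-1/2}$.
- That sample was not examined for an earlier leaf. This has probability $1-o(1)$.
- Exactly one copy equals $1$ in that sample. This has probability at least $1/e$.
- That copy was not used by an earlier success. This has probability at least $1/2$.

The product exceeds $1/20$. So with high probability every group has at least $N/50$ successes. Discard the at most $2R=o(N)$ leaves that touch edges between groups. Each group retains at least $N/60$ distinct *chosen* copies, each joined to a leaf of degree one in $\widehat T$. On each such edge, $Q(X=1\mid Z=1)\ge1/(2R)$.

*Step 4: The error.* Let $A$ be the event that at least $R/200$ chosen copies equal $1$ while their hubs are $0$. Under $P$, each group independently contains such a copy with probability at least $(1-1/R)(1-e^{-1/60})\ge1/100$. Hence $P(A)\ge1/2$ for $R_0$ large.

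Let $A'$ be the event that some leaf equals $1$ while its hub is $0$. Then $P(A')\le n/m$. Under $Q$, the leaves of degree one are independent given the cores, so
$$Q(A')\ge Q(A)\big(1-(1-\tfrac1{2R})^{R/200}\big)\ge Q(A)/401.$$
With $\Delta=d_{\rm TV}(P,Q)$, this gives $\Delta+n/m\ge(1/2-\Delta)/401$. Since $n/m\to0$, we get $\Delta\ge1/1000$. ∎

#### 4.2.4 Completing the Proofs

*Proof of Theorem 1.1.* The case $\alpha=1$ is [10] together with [5, Appendix D]. For $\alpha\ne1$, the upper bounds follow from Proposition 4.2(b,c) and $d_{\rm TV}\le\sqrt2H$.

For $\alpha<1$, use Proposition 4.5 with $R=R_0$. Lemma 2.1(c) gives $\Gamma\ge cm^{1-\alpha}$, so the algorithm fails whenever $n\ln^2n\le m\le cn^{1/\alpha}$.

For $\alpha>1$, Proposition 4.3 with $\theta=2\epsilon/c_0$ gives the lower bound $\Omega(n^\alpha/\epsilon^2)$. For $\alpha>2$, Proposition 4.4 with $\theta=17\epsilon$ gives $\Omega(n^{2\alpha-2}/\epsilon^2)$. ∎

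*Proof of Theorem 1.2.* Take $\epsilon_0<\min(c_0,1/1000)$. Condition 3 implies condition 1 by Proposition 4.2(a), and condition 1 implies condition 2.

Assume condition 2. For some $B\ge2$ and all large $n$, the algorithm succeeds with $m=\lceil n\ln^Bn\rceil$ samples. So the hypotheses of Propositions 4.3 and 4.5 must fail at this $m$. This has three consequences.

- Proposition 4.3 with $\theta=1$ gives $\omega(n)\le C\ln^Bn$.
- Proposition 4.5 with $R=R_0$, together with Lemma 2.1(c), gives $\omega(1/m)\le C\ln^Bn$.
- Proposition 4.5 with $R=\lfloor n^{1/5}\rfloor$, where $\Gamma\ge f'(2)>0$, gives $\bar\omega(R)\ge c\ln^{-B}n$.

By regularity, all large real $t$ satisfy $\omega(t),\omega(1/t)\le C\ln^Bt$ and $\bar\omega(t)\ge c\ln^{-B}t$. It remains to bound $\omega(t)$ from below. For $2\le\lambda\le\sqrt t$, split the integral defining $\bar\omega(t)$ at $t/\lambda$. Regularity on the upper part gives
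$$c\ln^{-B}t\le\bar\omega(t)\le\frac{C\ln^Bt}\lambda+\lambda^C\omega(t).$$
Take $\lambda$ to be a large constant times $\ln^{2B}t$. Then $\omega(t)\ge(\ln t)^{-O(1)}$, and condition 3 holds after enlarging $B$. ∎

For the Jensen–Shannon entry of the table in Section 1, take $R=\lfloor n^{1/5}\rfloor$ in Proposition 4.5. Here $f'(t)=\ln\frac{2t}{1+t}$, so $\Gamma\ge c\ln n$, while $\bar\omega(R)=\ln(1+R)/R$. This gives $\Omega(n^{6/5})$.

## 5 Conclusion and Future Work

Every $f$-information makes the true tree a maximum spanning tree when the marginals are exact, but their sample complexities differ by arbitrary powers of $n$. The difference is governed by the curvature $tf''(t)$. In particular, the guarantee that Daskalakis and Pan proved for correlation on symmetric models does not extend to Pearson correlation on biased ones, which needs quadratically many samples.

Several questions remain open. Theorem 1.1 leaves logarithmic gaps, and for $\alpha<1$ it does not determine the dependence on $\epsilon$. For Ising models, $\kappa<\infty$ is sufficient for exact sample optimality by (4), but we have characterized only near-optimality. We do not know the exponent for Jensen–Shannon information. Finally, it would be useful to have a similar theory for weights that are not $f$-informations, such as normalized mutual information.

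## References

[1] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*, 2020. arXiv:1904.02291.

[2] A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.

[3] A. Bhattacharyya, S. Gayen, E. Price and N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow–Liu. *STOC*, 2021. arXiv:2011.04144.

[4] A. Bhattacharyya, S. Gayen, P. George John, S. Sen and N. V. Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914.

[5] E. Boix-Adserà, G. Bresler and F. Koehler. Chow–Liu++: Optimal prediction-centric learning of tree Ising models. *FOCS*, 2021. arXiv:2106.03969.

[6] G. Bresler and M. Karzand. Learning a tree-structured Ising model in order to make predictions. *Ann. Statist.*, 2020. arXiv:1604.06749.

[7] N. Buchbinder, M. Feldman and M. Garg. Deterministic $(1/2+\varepsilon)$-approximation for submodular maximization over a matroid. *SODA*, 2019. arXiv:1807.05532.

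[8] M. J. Choi, V. Y. F. Tan, A. Anandkumar and A. S. Willsky. Learning latent tree graphical models. *JMLR*, 2011. arXiv:1009.2722.

[9] C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inf. Theory*, 1968.

[10] C. Daskalakis and Q. Pan. Sample-optimal and efficient learning of tree Ising models. *STOC*, 2021. arXiv:2010.14864.

[11] P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 1996.

[12] J. Ding, R. Calderbank and V. Tarokh. Gradient information for representation and modeling. *NeurIPS*, 2019.

[13] T. Dunning. Accurate methods for the statistics of surprise and coincidence. *Computational Linguistics*, 1993.

[14] P. Harremoës and I. Vajda. On the Bahadur-efficient testing of uniformity by means of the entropy. *IEEE Trans. Inf. Theory*, 2008.

[15] I. Sason and S. Verdú. $f$-divergence inequalities. *IEEE Trans. Inf. Theory*, 2016.

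[16] Y. Wang, M. Gao, W. M. Tai, B. Aragam and A. Bhattacharyya. Optimal estimation of Gaussian (poly)trees. arXiv:2402.06380.

[17] W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 1995.

[18] Y. Xu, S. Zhao, J. Song, R. Stewart and S. Ermon. A theory of usable information under computational constraints. *ICLR*, 2020.
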